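\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\def\C{\mathbb{C}}\def\R{\mathbb{R}}\def\E{\mathbf{E}}\def\bR{\mathbf{R}}
\def\cB{\mathcal{B}}\def\cD{\mathcal{D}}\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}\def\cO{\mathcal{O}}
\def\bz{\boldsymbol{\zeta}}\def\bx{\boldsymbol{x}}\def\by{\boldsymbol{y}}
\newcommand{\re}{\operatorname{Re}}\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Conditional overlaps for general potentials]{Scaling limits of the conditional overlaps for Ginibre-type ensembles with general potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

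\begin{abstract}
Noda computed the scaling limits of the correlation functions weighted by an on- or off-diagonal eigenvector overlap for the induced Ginibre unitary ensemble: in the bulk, at the edge, in the weakly non-unitary regime, and at a point charge.

We prove all four limits for ensembles whose eigenvalues form a determinantal Coulomb gas in a general potential $Q$, and whose Schur form has independent Gaussian entries of variance $t/N$ above the diagonal. No symmetry or analyticity is required. We assume that $\Delta Q$ is positive and H\"older continuous near the droplet, that the edge is $C^1$ near the point $p$ under study, and, in the weak regime, that the droplet is a thin band obeying uniform bounds. In each regime the limits form an explicit family indexed by $\gamma=t\Delta Q(p)>0$, and the known kernels are the case $\gamma=1$. The overlaps have order $N^{\gamma}$ in the bulk and $N^{\gamma/2+o(1)}$ at the edge. Under the same assumptions, the joint law of all overlaps among finitely many conditioned eigenvalues has a universal limit.
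\end{abstract}

\maketitle

\section{Introduction}
The overlaps of the left and right eigenvectors of a non-normal matrix measure the sensitivity of its eigenvalues to perturbations. Their study for random matrices began with the work of Chalker and Mehlig \cite{CM} on the Ginibre unitary ensemble. For that ensemble, Bourgade and Dubach \cite{BD} and Fyodorov \cite{Fy} found the law of one on-diagonal overlap. The paper \cite{BD} also contains the second moments for two eigenvalues, and Crawford and Rosenthal \cite{CR} treated higher correlations at macroscopic distances.

Akemann, Tribe, Tsareas and Zaboronski \cite{ATTZ} showed that the $k$-point correlation functions weighted by an overlap are determinantal, and computed their bulk and edge limits. Noda \cite[Theorem 3.7]{No} extended this to the induced Ginibre ensemble and found two further limits, one in the weakly non-unitary regime and one at the singular origin. That theorem is our starting point. Analogues for the induced spherical and the symplectic Ginibre ensembles are in \cite{No2,ABN}.

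Less is known outside these models. For the elliptic Ginibre ensemble, the mean on-diagonal overlap at one eigenvalue was computed in \cite{CFW,CrW}. Osman \cite{Os} proved universality of the law of one on-diagonal overlap for matrices with independent entries. Macroscopic formulas for off-diagonal overlaps appear in \cite{NT,Bou}, and mean overlaps in other symmetry classes are discussed in \cite{CXR}. As far as we know, the microscopic multi-point weighted functions have been computed only for particular rotation invariant ensembles. Noda \cite[Section 6]{No} asks for an extension to non-radial potentials, such as the elliptic one, and for results on correlations such as $\E[\cO_{1,1}\cO_{2,2}\cO_{3,3}]$ and $\E[\cO_{1,1}\cO_{1,2}\cO_{2,3}]$.

We consider the ensembles \eqref{model} below. They keep the Gaussian triangular part of the Ginibre Schur form, with an arbitrary variance $t/N$, and place the eigenvalues in a general potential $Q$. Under the regularity assumptions of Section \ref{s2}, Theorem \ref{main} gives the limits of the weighted $k$-point functions in all four regimes, together with their exact normalization. The limits depend on a parameter $\gamma=t\Delta Q(p)$ which the local eigenvalue statistics do not see. The kernels of \cite{ATTZ,No} are the case $\gamma=1$. This case also contains the elliptic ensemble at strong non-Hermiticity and in the bulk at weak non-Hermiticity. For general $\gamma$, the edge and weak kernels come from the Green function of a harmonic oscillator with Dirichlet boundary conditions, and the singular kernel involves a three-parameter Mittag-Leffler function. Theorem \ref{joint} passes from means to the joint law of all overlaps. It shows that the two correlations above have universal limits, although it does not evaluate them in closed form.

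The proof does not construct orthogonal polynomials for $Q$. We write the weighted functions in terms of a Hilbert--Schmidt operator, and show that the potential survives in the limit only through the divergent part of its trace.

Several ideas are borrowed. The Schur recursion and the separation of near and far eigenvalues come from \cite{CM,BD}. The passage from on- to off-diagonal overlaps by analytic continuation comes from \cite{ATTZ}, and the tridiagonal moment matrix in Section \ref{ssing} follows \cite{ATTZ,No}. Sums of a diagonal and a Gaussian triangular matrix are the models of Dykema and Haagerup \cite{DH}. Regularized multiplicative functionals of Fock-type determinantal processes were studied by Bufetov and Qiu \cite{BQ}. Our normalization is a truncated form of the exponential transform, see \cite{GP}.

\subsubsection*{Organization of the paper}
Section \ref{s2} defines the ensembles, the regimes and the overlaps. Section \ref{s3} states the results. Section \ref{s4} treats the finite $N$-kernel, Section \ref{s5} the scaling limits, and Section \ref{s6} the joint law.

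\section{Preliminaries}\label{s2}
We write $dA=d^2z/\pi$ and $\Delta=\partial\bar\partial$. The open disc with center $z$ and radius $r$ is $D(z,r)$, and $D_r=D(0,r)$. The Vandermonde determinant is denoted by $V$.

\subsection{The ensembles}
Let $Q:\C\to(-\infty,\infty]$ be continuous, not identically infinite, and such that $\liminf_{\lambda\to\infty}Q(\lambda)/\log|\lambda|^2>1$. Let $\check Q$ be the largest subharmonic minorant of $Q$ that is at most $\log|\lambda|^2+O(1)$ at infinity. We call the compact set $S=\{Q=\check Q\}$ the droplet. \emph{We always assume that, in a neighborhood of $S$, $Q$ is $C^2$ and $\Delta Q$ is positive and H\"older continuous.} It is classical \cite{ST,HM} that $\check Q$ is then locally $C^{1,1}$, that $\check Q=\log|\lambda|^2+O(1)$ at infinity, and that $\Delta\check Q=1_S\Delta Q$ is a probability density with respect to $dA$.

Let $t>0$, $b\ge0$ and $p\in S$. We consider the $N\times N$ complex matrix $\mathbf A$, with eigenvalues $\lambda_j$, whose density is proportional to
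\begin{equation}\label{model}
|\det(\mathbf A-p)|^{2b}\exp\Bigl(-N\sum_{j}Q(\lambda_j)-\frac Nt\Bigl(\Tr\mathbf A\mathbf A^*-\sum_j|\lambda_j|^2\Bigr)\Bigr).
\end{equation}
The induced Ginibre ensemble has $t=1$ and $Q=|\lambda|^2-c\log|\lambda|^2$. The elliptic ensemble has $t=1-\tau^2$ and $Q=(|\lambda|^2-\tau\re\lambda^2)/t$. Both satisfy $t\Delta Q=1$ on $S$, and so does the Ginibre ensemble reweighted by any finite product $\prod_l|\det(\mathbf A-a_l)|^{2Nc_l}$ with $c_l>0$.

We zoom in at $p$ by setting
\[
\lambda=p+e^{i\theta}r_N\zeta,\qquad r_N=(N\Delta Q(p))^{-1/2},\qquad \Phi_N(\zeta)=NQ(\lambda),\qquad \gamma=t\Delta Q(p).
\]
Let $S_N$ be the droplet in the variable $\zeta$. The Schur decomposition has Jacobian $|V|^2$, so the rescaled eigenvalues have the law
\begin{equation}\label{jpdf}
\frac1{Z_N}|V(\zeta_1,\dots,\zeta_N)|^2\prod_jd\nu_N(\zeta_j),\qquad d\nu_N=|\zeta|^{2b}e^{-\Phi_N}dA .
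\end{equation}
Given the eigenvalues, listed in any order, the Schur form $\mathbf T$ of the rescaled matrix has independent centered complex Gaussian entries of variance $\gamma$ above the diagonal.

\subsection{The spectral regimes}
For an open interval $I=(\xi_-,\xi_+)$, let $\Sigma_I=\{\zeta:\zeta+\bar\zeta\in I\}$. We write $S_N\to\Sigma_I$ if each compact subset of $\Sigma_I$ eventually lies in $S_N$, and each compact set disjoint from $\overline{\Sigma_I}$ is eventually disjoint from $S_N$.

\begin{description}
\item[(a) Strongly non-unitary regime] Here $Q,t,p,\theta$ are fixed and $b=0$. In the \emph{bulk case}, $p$ is an interior point of $S$ and $I=\R$. In the \emph{edge case}, $S$ coincides near $p$ with the closure of one side of a $C^1$ arc through $p$, the outer normal at $p$ is $e^{i\theta}$, and $I=(-\infty,0)$.

\item[(b) Weakly non-unitary regime] Here $b=0$ and $I=(-\rho/2,\rho/2)$ with $\rho>0$. The data $Q,t,p,\theta$ may depend on $N$, but $\gamma$ is fixed. We assume:
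\begin{itemize}
\item[(B1)] $\Delta\Phi_N\to1$ locally uniformly, and $S_N\to\Sigma_I$.
\item[(B2)] There are $C$ and $L_N$, with $L_N^2/N\to\infty$, such that $\Phi_N$ is $C^2$ and $C^{-1}\le\Delta\Phi_N\le C$ both on $D_{L_N}$ and within distance $1$ of $S_N$.
\item[(B3)] The area of $S_N\cap D_R$ is at most $CR$ for all $R$.
\end{itemize}

\item[(c) At a point charge] Here $Q,t,p,\theta$ and $b>0$ are fixed, $p$ is an interior point of $S$, and $I=\R$.
\end{description}

Condition (B1) holds automatically in (a) and (c). The almost circular regime of \cite{No} is the case $t=\rho^2/N$, $Q=|\lambda|^2/t-(1/t-1/2)\log|\lambda|^2$, $p=e^{i\theta}$ of (b), with $L_N=N/(2\rho)$. Another case of (b) is the elliptic ensemble with $\tau=1-\kappa^2/(2N)$, $p\in(-2,2)$ and $\theta=\pi/2$. Its droplet is the ellipse with semi-axes $1\pm\tau$, so $\rho=\kappa\sqrt{4-p^2}$.

Put $m_N=1_{S_N}\Delta\Phi_N$ and $m=1_{\Sigma_I}$ in (a) and (c), and $m_N=m=0$ in (b). The size of the overlaps will be
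\begin{equation}\label{MN}
M_N=\exp\Bigl(\gamma\int_{|\zeta|>1}\frac{m_N(\zeta)}{|\zeta|^2}\,dA\Bigr).
\end{equation}
Thus $M_N=1$ in (b), while in (a) and (c)
\[
M_N=\exp\Bigl(t\int_{S\setminus D(p,r_N)}\frac{\Delta Q(\lambda)}{|\lambda-p|^2}\,dA(\lambda)\Bigr).
\]
Polar coordinates show that $M_N/N^\gamma$ has a positive limit at interior points, and that $M_N=N^{\gamma/2+o(1)}$ at the edge.

We now describe the local eigenvalue statistics. By (B1), on each fixed disc $\Phi_N-|\zeta|^2$ is a harmonic function plus a uniformly small error. A diagonal argument gives polynomials $H_N$ with $\Phi_N-2\re H_N\to|\zeta|^2$ locally uniformly. Set
\[
w_N=|\zeta|^{2b}e^{-\Phi_N+2\re H_N},\qquad w=|\zeta|^{2b}e^{-|\zeta|^2},\qquad \cH_N=\{e^{-H_N}P:\deg P<N\}\subset L^2(w_NdA),
\]
where $P$ runs over polynomials. Let $K_N$ be the reproducing kernel of $\cH_N$. The process \eqref{jpdf} is determinantal with kernel $K_N$ relative to $w_NdA$. Its one-point function is $\bR_N(\zeta)=K_N(\zeta,\zeta)w_N(\zeta)$.

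The Bargmann transform
\[
(\cB\psi)(z)=\int_\R\beta_z(\xi)\psi(\xi)\,d\xi,\qquad \beta_z(\xi)=(2\pi)^{-1/4}e^{-z^2/2+\xi z-\xi^2/4},
\]
is unitary from $L^2(\R)$ onto the Fock space of entire functions in $L^2(e^{-|z|^2}dA)$, see \cite{Fo}. In (a) and (b), let $\cH=\cB L^2(I)$. In (c), let $\cH$ consist of all entire functions in $L^2(w\,dA)$. The respective reproducing kernels are
\[
K(z,z')=\frac{e^{z\bar z'}}{\sqrt{2\pi}}\int_Ie^{-(z+\bar z'-\xi)^2/2}d\xi,\qquad K(z,z')=\sum_{n\ge0}\frac{(z\bar z')^n}{\Gamma(n+b+1)}.
\]

\begin{prop}\label{eig}
In each regime, $K_N\to K$ locally uniformly, and
\begin{equation}\label{tail}
\lim_{R\to\infty}\limsup_{N\to\infty}\int_{|\zeta|>R}\frac{|\bR_N-m_N|}{|\zeta|^2}\,dA=0 .
\end{equation}
\end{prop}

These kernel limits are familiar. See \cite{AHM} for the bulk, \cite{HW,CW} for analytic edges, \cite{AKS} for point charges, and \cite{AB,BS} for bands. We give a proof in Section \ref{seig} because we need them under the present hypotheses and together with \eqref{tail}. Since $m_N$ is bounded, \eqref{tail} implies
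\begin{equation}\label{tail3}
\lim_{R\to\infty}\limsup_{N\to\infty}\int_{|\zeta|>R}|\zeta|^{-3}\,\bR_N\,dA=0 .
\end{equation}

\subsection{Overlaps}
Let $\mathbf l_i$ (rows) and $\mathbf r_i$ (columns) be left and right eigenvectors with $\mathbf l_i\mathbf r_j=\delta_{ij}$. The overlaps are $\cO_{i,j}=(\mathbf l_i\mathbf l_j^*)(\mathbf r_j^*\mathbf r_i)$. They are the same for $\mathbf A$ and for $\mathbf T$.

We recall the recursion of \cite{CM,BD}. A superscript $[n]$ refers to the upper left $n\times n$ block of $\mathbf T$. Let $i,j\le n$. When column $n+1$ is added, $\mathbf r_i^{[n]}$ is extended by $0$. The vector $\mathbf l_i^{[n]}$ is extended by $\sqrt\gamma\,v_i/(\zeta_i-\zeta_{n+1})$, where $\sqrt\gamma\,v_i$ is the product of $\mathbf l_i^{[n]}$ with the new entries above the diagonal. Condition on the eigenvalues and the first $n$ columns. Then $(v_i)$ is a centered complex Gaussian vector with $\E v_i\bar v_j=\mathbf l_i^{[n]}\mathbf l_j^{[n]*}$, and the variance of $v_i\bar v_j$ is $\E|v_i|^2\,\E|v_j|^2$. With $g_{ij}(z)=\gamma/((\zeta_i-z)\overline{(\zeta_j-z)})$, this gives
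\begin{align}
\cO_{i,i}^{[n+1]}&=\cO_{i,i}^{[n]}\bigl(1+g_{ii}(\zeta_{n+1})|X_i|^2\bigr),\label{rec1}\\
\cO_{i,j}^{[n+1]}&=\cO_{i,j}^{[n]}\bigl(1+g_{ij}(\zeta_{n+1})\bigr)+g_{ij}(\zeta_{n+1})\,\varepsilon_{ij}.\label{rec2}
\end{align}
Conditionally, each $X_i$ is a standard complex Gaussian, and $\varepsilon_{ij}$ has mean zero and variance at most $\cO_{i,i}^{[n]}\cO_{j,j}^{[n]}$. Since $\cO^{[1]}_{1,1}=1$ and $\cO_{1,2}^{[2]}=-|\mathbf T_{12}|^2/|\zeta_1-\zeta_2|^2$, the means of $\cO_{1,1}$ and $\cO_{1,2}$ given all eigenvalues are
\begin{equation}\label{CMf}
\prod_{n\ge2}(1+g_{11}(\zeta_n))\qquad\text{and}\qquad-\frac{\gamma}{|\zeta_1-\zeta_2|^2}\prod_{n\ge3}(1+g_{12}(\zeta_n)).
\end{equation}

\section{Main results}\label{s3}
\subsection{Determinantal structure at finite $N$}
For $\bz=(\zeta_1,\dots,\zeta_k)$, the weighted correlation functions are
\[
D_{1,l}^{(N,k)}(\bz)=\E[\cO_{1,l}\mid\zeta_1,\dots,\zeta_k]\,\det_{1\le i,j\le k}\bigl(K_N(\zeta_i,\zeta_j)w_N(\zeta_i)\bigr),\qquad l=1,2,\quad k\ge l,
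\]
extended by continuity to coinciding points. We write $\hat\bz=(\zeta_2,\zeta_1,\zeta_3,\dots,\zeta_k)$ and
\[
\omega(z|u,v)=\bigl(\gamma+(z-u)\overline{(z-v)}\bigr)w(z).
\]

The following construction applies to any closed space $\cH$ of entire functions in $L^2(w\,dA)$ with kernel $K$, and any $u$ with $K(u,u)>0$. Let
\[
\cD_u=\{f\text{ entire}:(z-u)f\in\cH\},\qquad \|f\|_u=\|(z-u)f\| .
\]
This Hilbert space has the reproducing kernel
\[
q(z,z')=\frac{K(z,z')-K(z,u)K(u,z')/K(u,u)}{(z-u)\overline{(z'-u)}} .
\]
The map $J:\cD_u\to L^2(dA)$, $Jf=f\sqrt w$, is bounded, because $|f(z)|^2\le q(z,z)\|f\|_u^2$ near $u$. The positive operator $T_u=JJ^*$ has the integral kernel $\sqrt{w(z)}\,q(z,z')\sqrt{w(z')}$. Let $\cK(z,z'|u)$ be the reproducing kernel of $\cD_u$ for the squared norm $\|f\|_u^2+\gamma\|Jf\|^2$. A subscript $N$ marks the same objects built from $\cH_N$ and $w_N$.

\begin{lem}\label{finite}
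For $1\le k\le N$ there is a function $Y_N(\bx,\by)$ on $\C^k\times\C^k$, entire in $(\bx,\bar\by)$, such that $|Y_N(\bx,\by)|^2\le Y_N(\bx,\bx)Y_N(\by,\by)$ and
\begin{align}
D_{1,1}^{(N,k)}(\bz)&=w_N(\zeta_1)\,Y_N(\bz,\bz)\prod_{i=2}^k\omega_N(\zeta_i|\zeta_1,\zeta_1),\label{f11}\\
D_{1,2}^{(N,k)}(\bz)&=-\gamma\,w_N(\zeta_1)w_N(\zeta_2)\,Y_N(\bz,\hat\bz)\prod_{i=3}^k\omega_N(\zeta_i|\zeta_1,\zeta_2)\qquad(k\ge2).\label{f12}
\end{align}
Moreover,
\begin{equation}\label{Ydiag}
Y_N(\bz,\bz)=\Psi_N(\zeta_1)\det_{2\le i,j\le k}\cK_N(\zeta_i,\zeta_j|\zeta_1),\qquad \Psi_N(u)=K_N(u,u)\det(1+\gamma T_{N,u}).
\end{equation}
\end{lem}

The next theorem is the source of universality. We write $\det_2$ for the regularized determinant. It is continuous in the Hilbert--Schmidt norm, and $\det_2(1+T)=e^{-\Tr T}\det(1+T)$ when $T$ is trace class \cite[Chapter 9]{Si}.

\begin{thm}\label{transfer}
Let $\cH_N\subset L^2(w_NdA)$ and $\cH\subset L^2(w\,dA)$ be any closed spaces of entire functions, with kernels $K_N$ and $K$. Suppose that $w_N/w\to1$ and $K_N\to K$ locally uniformly, and that $K(u,u)>0$ for all $u$. Suppose also that $0\le m_N\le C$, that $m_N\to m$ almost everywhere, that the numbers \eqref{MN} are finite, and that \eqref{tail} holds. Then, locally uniformly in all variables,
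\[
\cK_N(z,z'|u)\to\cK(z,z'|u),\qquad \frac{\Psi_N(u)}{M_N}\to\Psi(u):=K(u,u)\,e^{\gamma\vartheta(u)}\det\nolimits_2(1+\gamma T_u),
\]
where $\vartheta(u)=\int\bigl(T_u(z,z)-1_{|z|>1}\,m(z)|z|^{-2}\bigr)dA(z)$.
\end{thm}

\subsection{Scaling limits}
Define the fractional integral of the Gaussian density
\[
F_\gamma(s)=\frac1{\sqrt{2\pi}\,\Gamma(1+\gamma)}\int_0^\infty r^\gamma e^{-(r+s)^2/2}dr,
\]
and put
\begin{gather*}
W_a(\xi,\xi')=\Gamma(1+\gamma)\bigl[F_\gamma(\xi-a)F_\gamma(a-\xi')-F_\gamma(a-\xi)F_\gamma(\xi'-a)\bigr],\\
W_a(-\infty,\xi')=F_\gamma(a-\xi').
\end{gather*}
We also need the three-parameter Mittag-Leffler (Prabhakar) function
\[
P_b(x)=\sum_{n\ge0}\frac{(1+\gamma)_n}{n!}\,\frac{x^n}{\Gamma(n+1+\gamma+b)},
\]
and the polynomials $c_n=c_n^{(b)}(x)$ given by $c_{-1}=0$, $c_0=1/\Gamma(b+1)$ and
\begin{equation}\label{crec}
(n+b+1)c_{n+1}=(n+b+1+\gamma+x)c_n-xc_{n-1}.
\end{equation}

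\begin{thm}\label{main}
Consider the ensemble \eqref{model} in one of the regimes \textup{(a), (b), (c)}, with any $\gamma>0$. For each fixed $k$, locally uniformly in $\bz\in\C^k$,
\begin{align*}
\lim_{N\to\infty}\frac{D_{1,1}^{(N,k)}(\bz)}{M_N}&=w(\zeta_1)\,\Psi(\zeta_1,\zeta_1)\det_{2\le i,j\le k}\bigl(\cK(\zeta_i,\zeta_j|\zeta_1,\zeta_1)\bigr)\prod_{i=2}^k\omega(\zeta_i|\zeta_1,\zeta_1),\\
\lim_{N\to\infty}\frac{D_{1,2}^{(N,k)}(\bz)}{M_N}&=-\gamma\,w(\zeta_1)w(\zeta_2)\,\Psi(\zeta_1,\zeta_2)\det_{2\le i,j\le k}\bigl(\cK(\zeta_i,\hat\zeta_j|\zeta_1,\zeta_2)\bigr)\prod_{i=3}^k\omega(\zeta_i|\zeta_1,\zeta_2).
\end{align*}
In the second formula $k\ge2$, and the singularities at the zeros of $\Psi$ are removable. The functions $\Psi$ and $\cK$ are as follows.
\begin{itemize}
\item[\textup{(i)}] \textbf{\textup{Bulk case.}}
\[
\Psi(u,v)=\frac{e^{u\bar v}}{\Gamma(1+\gamma)},\qquad \cK(z,z'|u,v)=e^{z\bar z'}\int_0^1s^\gamma e^{-(1-s)(z-u)(\bar z'-\bar v)}ds .
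\]
\item[\textup{(ii)}] \textbf{\textup{Edge case.}} With $a=u+\bar v$ and $I=(\xi_-,\xi_+)=(-\infty,0)$, we have $\Psi(u,v)=e^{u\bar v}F_\gamma(a)$ and
\begin{equation}\label{Kint}
\begin{split}
\cK(z,z'|u,v)=\frac{e^{(a^2-z^2-\bar z'^2)/2}}{W_a(\xi_-,\xi_+)}\iint_{I^2}&e^{\xi(z-u)+\xi'(\bar z'-\bar v)}\\
&\times W_a(\xi_-,\xi\wedge\xi')\,W_a(\xi\vee\xi',\xi_+)\,d\xi\,d\xi'.
\end{split}
\end{equation}
\item[\textup{(iii)}] \textbf{\textup{Weakly non-unitary regime.}} With $a=u+\bar v$, we have $\Psi(u,v)=e^{u\bar v}W_a(-\rho/2,\rho/2)$, and $\cK$ is given by \eqref{Kint} with $\xi_\pm=\pm\rho/2$.
\item[\textup{(iv)}] \textbf{\textup{At a point charge.}} With $x=u\bar v$, we have $\Psi(u,v)=P_b(x)$ and
\[
\cK(z,z'|u,v)=\sum_{i,j\ge0}c^{(b)}_{i\wedge j}(x)\,\frac{P_{b+1+(i\vee j)}(x)}{P_b(x)}\,u^{(j-i)_+}\,\bar v^{(i-j)_+}\,z^i\,\bar z'^j .
\]
\end{itemize}
\end{thm}

\begin{rem}[The induced Ginibre ensemble]
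The four cases of \cite[Theorem 3.7]{No} are instances of Theorem \ref{main} with $\gamma=1$. For $Q=|\lambda|^2-c\log|\lambda|^2$ one finds $M_N\sim N(|p|^2-c)(1+c-|p|^2)/|p|^2$ in the bulk, $M_N\sim\sqrt{N/(1+c)}$ at the outer edge, and $M_N\sim\sqrt{N/c}$ at the inner edge. At $\gamma=1$, the functions $F_\gamma(a)$, $W_a(-\rho/2,\rho/2)$ and $xP_b(x)$ are the functions $\mathcal F(a)$, $\cL_\rho(a)$ and $\mathcal E_b(x|x)$ of \cite{No}. A Schur complement at the entry $i=j=2$ puts our off-diagonal determinant in the form used there. The off-diagonal limits printed in the October 2023 version of \cite{No} omit the minus sign of its finite $N$ formula and, in the bulk, a factor depending on $|\zeta_1-\zeta_2|$. We keep both.
\end{rem}

\begin{rem}[The elliptic Ginibre ensemble]
For fixed $\tau\in[0,1)$, cases (i) and (ii) hold with $\gamma=1$. In the bulk,
\[
M_N\sim N(1-\tau^2)\Bigl(1-\frac{(\re p)^2}{(1+\tau)^2}-\frac{(\im p)^2}{(1-\tau)^2}\Bigr).
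\]
In the bulk at weak non-Hermiticity, all weighted correlations have the same limits as for the almost circular induced ensemble. For $\gamma=1$, integration by parts gives
\[
W_a(-\rho/2,\rho/2)=\frac1{\sqrt{2\pi}}\int_{-\rho/2}^{\rho/2}\Bigl(1+\frac{\rho^2}4-\xi^2\Bigr)e^{-(\xi-a)^2/2}d\xi,
\]
so the case $k=1$ recovers \cite[Corollary 2.11]{CFW}.
\end{rem}

\begin{rem}[Varying exponents]
The exponent can change within one droplet. For $t=1$ and $Q=|\lambda|^2+|\lambda|^4$, the overlaps at a bulk point $p$ have order $N^{1+4|p|^2}$. The local eigenvalue statistics are the same at all these points.
\end{rem}

Dividing by the unweighted correlation functions gives the conditional means.

\begin{cor}
In each regime, $\E[\cO_{1,1}\mid\zeta_1]/M_N\to\Psi(\zeta_1,\zeta_1)/K(\zeta_1,\zeta_1)$. In the bulk case, with $d=|\zeta_1-\zeta_2|^2>0$,
\[
\lim_{N\to\infty}\frac{\E[\cO_{1,2}\mid\zeta_1,\zeta_2]}{M_N}=-\frac1{\Gamma(\gamma)(1-e^{-d})}\int_0^1s^\gamma e^{-sd}ds .
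\]
\end{cor}

This limit decays like $|\zeta_1-\zeta_2|^{-2-2\gamma}$. For $\gamma=1$ it is the formula of Chalker and Mehlig, see \cite[Theorem 1.3]{BD}. Our last result shows that $M_N$ is also the typical size of the overlaps.

\begin{thm}\label{joint}
In one of the regimes \textup{(a), (b), (c)}, condition on fixed distinct values of $\zeta_1,\dots,\zeta_k$. Then $M_N^{-1}(\cO_{i,j})_{i,j\le k}$ converges in law to a random matrix with almost surely positive diagonal. The limit law depends only on $\bz$, $\gamma$, $I$ and $b$. The expectation of a product of entries converges to the corresponding moment of the limit, provided that no index occurs more than three times among the subscripts.
\end{thm}

For example, when $\gamma=1$ and $k=1$, the bulk limit is the inverse Gamma law of \cite[Theorem 1.1]{BD} for every potential considered here. The restriction on the subscripts cannot be dropped, since $\cO_{1,1}^2$ has infinite mean already for the Ginibre ensemble.

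\section{Finite $N$-kernel: Proofs of Lemma \ref{finite} and Theorem \ref{transfer}}\label{s4}
\subsection{Proof of Lemma \ref{finite}}
With $\boldsymbol z=(z_{k+1},\dots,z_N)$, define
\begin{align*}
Y_N(\bx,\by)={}&\frac{N!}{(N-k)!\,Z_N}\prod_{i\le k}e^{-H_N(x_i)-\overline{H_N(y_i)}}\\
&\times\int V(x_2,\dots,x_k,\boldsymbol z)\,\overline{V(y_2,\dots,y_k,\boldsymbol z)}\prod_{j>k}\bigl(\gamma+(z_j-x_1)\overline{(z_j-y_1)}\bigr)d\nu_N(z_j).
\end{align*}
The inequality follows from $|\gamma+\alpha\bar\beta|^2\le(\gamma+|\alpha|^2)(\gamma+|\beta|^2)$ and the Cauchy--Schwarz inequality. Multiplying the two means \eqref{CMf} by $|V(\zeta_1,\dots,\zeta_N)|^2$ gives
\begin{gather*}
|V(\zeta_2,\dots,\zeta_N)|^2\prod_{n\ge2}\bigl(\gamma+|\zeta_n-\zeta_1|^2\bigr),\\
-\gamma\,V(\zeta_2,\zeta_3,\dots,\zeta_N)\,\overline{V(\zeta_1,\zeta_3,\dots,\zeta_N)}\prod_{n\ge3}\bigl(\gamma+(\zeta_n-\zeta_1)\overline{(\zeta_n-\zeta_2)}\bigr).
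\end{gather*}
Integration over $\zeta_{k+1},\dots,\zeta_N$ proves \eqref{f11} and \eqref{f12}.

Fix $u=\zeta_1$. The first expression is an unnormalized determinantal ensemble of $N-1$ points with weight $(\gamma+|z-u|^2)d\nu_N$. Since $\cD_{N,u}=\{e^{-H_N}P:\deg P<N-1\}$, its kernel relative to $\omega_N(z|u,u)dA$ is $\cK_N(\cdot,\cdot|u)$. This reduces \eqref{Ydiag} to the case $k=1$.

In that case the formula defining $Y_N(u,u)$ equals $K_N(u,u)$ at $\gamma=0$. By Andr\'eief's identity, its value at $\gamma$ divided by its value at $0$ is the ratio of the Gram determinants of the forms $\|f\|_u^2+\gamma\|J_Nf\|^2$ and $\|f\|_u^2$ on $\cD_{N,u}$. This ratio is $\det(1+\gamma J_N^*J_N)=\det(1+\gamma T_{N,u})$. \qed

\subsection{Proof of Theorem \ref{transfer}}
We let $u,z,z'$ run through convergent sequences, which suffices for local uniformity. We suppress this in the notation and write $T_N=T_{N,u}$. By the maximum principle, $q_N\to q$ locally uniformly. Hence the kernels of $T_N$ converge locally uniformly, and only the tails need attention.

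\emph{The trace.} For $|z|>2|u|+1$,
\[
T_N(z,z)-\frac{m_N}{|z|^2}=\frac{\bR_N-m_N}{|z-u|^2}+m_N\Bigl(\frac1{|z-u|^2}-\frac1{|z|^2}\Bigr)-\frac{|K_N(z,u)|^2w_N(z)}{K_N(u,u)\,|z-u|^2}.
\]
Integrate the absolute values over $|z|>R$. The first term is controlled by \eqref{tail}. The second contributes $O(R^{-1})$. The third contributes at most $4R^{-2}$, by the reproducing property. Thus $T_N$ is trace class for large $N$, the integral $\vartheta(u)$ converges absolutely, and
\begin{equation}\label{trace}
\gamma\Tr T_N-\log M_N\to\gamma\vartheta(u).
\end{equation}

\emph{The Hilbert--Schmidt norm.} For $R\ge2|u|+1$,
\begin{equation}\label{qtail}
\int_{|z|\ge R}|q_N(z,z')|^2w_N(z)\,dA(z)\le\frac4{R^2}\|q_N(\cdot,z')\|_u^2=\frac4{R^2}\,q_N(z',z').
\end{equation}
Apply this with $\max(R,|z'|)$ in place of $R$, and use the symmetry in $z,z'$. We get
\[
\iint_{\C^2\setminus D_R^2}|T_N(z,z')|^2\,dA\,dA\le8\int\frac{T_N(z,z)}{\max(R,|z|)^2}\,dA\le\frac{16}R\int\frac{T_N(z,z)}{1+|z|}\,dA .
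\]
The last integral stays bounded by \eqref{tail3}, because $T_N(z,z)$ is locally bounded and at most $\bR_N(z)/|z-u|^2$. Therefore $T_N\to T_u$ in the Hilbert--Schmidt norm. Together with \eqref{trace}, this gives the limit of $\Psi_N/M_N$.

\emph{The kernel.} Write $q_z=q(\cdot,z)$. The identity $(1+\gamma J^*J)^{-1}=1-\gamma J^*(1+\gamma JJ^*)^{-1}J$ gives
\[
\cK(z,z'|u)=q(z,z')-\gamma\bigl\langle(1+\gamma T_u)^{-1}Jq_{z'},\,Jq_z\bigr\rangle_{L^2(dA)},
\]
and likewise at finite $N$. The resolvents converge in norm, since the operators are positive. The vectors $J_Nq_{N,z}$ converge in $L^2(dA)$ by \eqref{qtail}. Hence $\cK_N\to\cK$. \qed

\section{Scaling limits: Proof of Theorem \ref{main}}\label{s5}
We use the following \emph{polarization principle}. Let $G_N(\bx,\by)$ be entire in $(\bx,\bar\by)$, with $|G_N(\bx,\by)|^2\le G_N(\bx,\bx)G_N(\by,\by)$. If the diagonal values are locally bounded and converge, then $G_N$ converges locally uniformly. This follows from Montel's theorem, since such functions are determined by their diagonal values.

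\subsection{Proof of Proposition \ref{eig}}\label{seig}
Steps 1 and 2 adapt standard estimates, as in \cite{AHM,AKM}. The Paley--Wiener argument in Step 4 is that of Cronvall and Wennman \cite{CW}. Step 5 is the porosity argument for free boundaries, see \cite{KKPS}.

Constants do not depend on $N$, which is taken large. In (a) and (c), put $L_N=c\sqrt N$, with $c$ so small that the bounds on $\Delta\Phi_N$ in (B2) hold. In (c) we also require $D_{L_N}\subset S_N$. In all regimes we write these bounds as $c_0\le\Delta\Phi_N\le C_0$. Let $\check\Phi_N(\zeta)=N\check Q(\lambda)$ and $U_N=\Phi_N-\check\Phi_N\ge0$. Then $\Delta U_N=1_{\C\setminus S_N}\Delta\Phi_N$ on $D_{L_N}$. The norm of $L^2(w_NdA)$ is denoted by $\|\cdot\|_N$.

\smallskip
\emph{Step 1: pointwise bounds.} Suppose that $|\Delta\Phi_N-\delta|\le\eta$ on $D(\zeta_0,s)$, where $\delta>0$, and that this disc avoids $0$ if $b>0$. Let $E$ solve $\Delta E=\Delta\Phi_N-\delta$ on the disc with zero boundary values. Then
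\begin{equation}\label{local}
w_N=e^{-\delta|\zeta-\zeta_0|^2-2\re H-E},\qquad|E|\le\eta s^2,
\end{equation}
with $H$ holomorphic. For holomorphic $f$, the sub-mean value property of $|fe^{-H}|^2$ gives
\begin{equation}\label{submean}
|f(\zeta_0)|^2w_N(\zeta_0)\le\frac{\delta\,e^{2\eta s^2}}{1-e^{-\delta s^2}}\int_{D(\zeta_0,s)}|f|^2w_N\,dA .
\end{equation}
Also, $K_N$ is locally bounded because $w_N/w\to1$. Hence both $\bR_N$ and $|\zeta|^{-2b}\bR_N$ are bounded on $S_N$.

The function $|\zeta|^{-2b}\bR_Ne^{\Phi_N}$ is a sum of squared moduli of polynomials of degree less than $N$. Its logarithm minus $\check\Phi_N$ is therefore subharmonic off $S_N$ and tends to $-\infty$ at infinity. By the maximum principle,
\begin{equation}\label{apriori}
\bR_N\le C|\zeta|^{2b}e^{-U_N}\ \text{ on }\C,\qquad \bR_N\le Ce^{-U_N}\ \text{ on }D_{L_N}.
\end{equation}

\smallskip
\emph{Step 2: approximation.} Fix $r>0$ and suppose $D(\zeta_0,r)\subset S_N$. Let $R\ge1$ be such that the annulus $\mathcal A=\{R<|\zeta-\zeta_0|<2R\}$ avoids $D_1$. Let $f$ be holomorphic on $D(\zeta_0,2R)$. Let $0\le\chi\le1$ be a smooth cutoff supported in that disc, equal to $1$ on $D(\zeta_0,R)$, with $|\bar\partial\chi|\le C$. We claim that some $f_N\in\cH_N$ satisfies
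\begin{equation}\label{approx}
\|f_N-\chi f\|_N^2\le C_rR^4\int_{\mathcal A}|f|^2e^{U_N}w_N\,dA .
\end{equation}

We use H\"ormander's estimate \cite[Lemma 4.4.1]{Ho}. If $\Delta\phi\ge h$ with $h$ positive and continuous, then for $G\in C_c^\infty(\C)$ there is a solution of $\bar\partial g=G$ with $\int|g|^2e^{-\phi}\le2\int|G|^2e^{-\phi}/h$. It is stated for $\phi\in C^2$, and extends to locally $C^{1,1}$ weights by mollification.

Let $\Lambda(z)=|z|^2$ on $D_1$ and $\Lambda(z)=1+\log|z|^2$ elsewhere, so that $\Delta\Lambda=1_{D_1}$. Take $\epsilon=c_0r^2/2$, fix $\ell$ with $b/\ell^2\le c_0/2$, and put
\[
\phi=\check\Phi_N+\epsilon\Bigl(\log(1+|\zeta-\zeta_0|^2)-\Lambda\Bigl(\frac{\zeta-\zeta_0}r\Bigr)\Bigr)-b\,\Lambda\Bigl(\frac\zeta\ell\Bigr).
\]
The two negative contributions to $\Delta\phi$ are supported in $S_N$, where $\Delta\check\Phi_N\ge c_0$ absorbs them. So $\Delta\phi\ge\epsilon(1+|\zeta-\zeta_0|^2)^{-2}$. Moreover, $e^{-\phi}$ is comparable to $(1+|\zeta|)^{2b}e^{-\check\Phi_N}$, uniformly in $N$ and $\zeta_0$.

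Solve $\bar\partial g=e^{H_N}f\bar\partial\chi$. The entire function $P=e^{H_N}\chi f-g$ lies in $L^2(e^{-\phi})$, and $\phi\le N\log|\zeta|^2+O(1)$ at infinity. Hence $P$ is a polynomial of degree less than $N$. Since $\check\Phi_N\le\Phi_N$, the function $f_N=e^{-H_N}P$ satisfies \eqref{approx}.

\smallskip
\emph{Step 3: the limit of $U_N$.} Let $U_I=\frac12\operatorname{dist}(\zeta+\bar\zeta,I)^2$, so that $\Delta U_I=1_{\C\setminus\Sigma_I}$. By (B1), $\Delta(U_N-U_I)\to0$ boundedly almost everywhere on each disc. On a large disc we can therefore write $U_N-U_I=h_N+o(1)$ uniformly, with $h_N$ harmonic. The $h_N$ are bounded below because $U_N\ge0$, and they tend to zero on an open subset of $\Sigma_I$. By Harnack's principle and the identity theorem, $h_N\to0$. Hence $U_N\to U_I$ locally uniformly.

\smallskip
\emph{Step 4: convergence of the kernels.} Let $f_N\in\cH_N$ with $\|f_N\|_N\le1$. A subsequence converges locally uniformly to an entire function $f$, and $\|f\|\le1$ by Fatou's lemma. We claim that $f\in\cH$. This is clear if $I=\R$.

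Otherwise $b=0$, and $f=\cB\psi$ with $\psi\in L^2(\R)$. Put $\varphi=(2\pi)^{-1/4}e^{-\xi^2/4}\psi$ and
\begin{equation}\label{laplace}
G(\zeta)=e^{\zeta^2/2}f(\zeta)=\int e^{\xi\zeta}\varphi(\xi)\,d\xi .
\end{equation}
By \eqref{apriori} and Step 3, $|f|^2e^{-|\zeta|^2}\le Ce^{-U_I}$. Thus $|G(x+iy)|\le Ce^{\xi_+x}$ for $2x>\xi_+$. Let $\chi_0$ be a test function supported in $(\xi_++\epsilon,\infty)$. For $x>0$, the Fourier transform of $\chi_0e^{-\xi x}$ has $L^1$ norm at most $C(1+x)^2e^{-(\xi_++\epsilon)x}$. Fourier inversion gives $|\int\varphi\chi_0|\le C(1+x)^2e^{-\epsilon x}$, which tends to $0$ as $x\to\infty$. So $\psi$ vanishes to the right of $\xi_+$. The same argument applies to $\xi_-$, and the claim follows. Taking normalized reproducing kernels for $f_N$, we obtain $\limsup K_N(\zeta,\zeta)\le K(\zeta,\zeta)$.

For the reverse inequality, let $f=\cB\psi$ with $\psi\in C_c^\infty(I)$, or let $f$ be a polynomial in case (c). Such functions are dense in $\cH$. For each of them, $|f|^2e^{U_I}w$ decays faster than any power of $|\zeta|$. In the first case this holds because integration by parts in \eqref{laplace} gives, with $x=\re\zeta$,
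\[
|f(\zeta)|^2e^{-|\zeta|^2}=|G(\zeta)|^2e^{-2x^2}\le C_n(1+|\zeta|)^{-n}\max_{\xi\in\operatorname{supp}\psi}e^{-(2x-\xi)^2/2}.
\]
Apply Step 2 at a fixed $\zeta_0\in\Sigma_I$. By Step 3, $\limsup_N\|f_N-\chi f\|_N$ tends to $0$ as $R\to\infty$. For fixed $\zeta$ and large $R$, we have $|f_N(\zeta)-f(\zeta)|\le C_\zeta\|f_N-\chi f\|_N$. Also $\lim_N\|\chi f\|_N\le\|f\|$. Hence $\liminf K_N(\zeta,\zeta)\ge|f(\zeta)|^2/\|f\|^2$. The supremum over $f$ is $K(\zeta,\zeta)$. By polarization, $K_N\to K$ locally uniformly.

\smallskip
\emph{Step 5: the boundary layer is thin.} Let $R\le L_N/5$ be large, and let $\mathcal E=\{0<U_N\le R\}$. We claim that, for some $\epsilon>0$,
\begin{equation}\label{porous}
\operatorname{area}\{\zeta\in D_{2R}:\operatorname{dist}(\zeta,\mathcal E)\le\sqrt R\}\le CR^{2-\epsilon}.
\end{equation}

Suppose that $U_N(z_0)>0$ and $D(z_0,2s)\subset D_{L_N}$. The function $U_N-c_0|\zeta-z_0|^2$ is subharmonic where $U_N>0$, positive at $z_0$, and nonpositive where $U_N=0$. So $U_N(z_1)\ge c_0s^2$ at some $z_1$ with $|z_1-z_0|=s$. Let $\kappa<1/2$, and let $h\ge0$ be the harmonic function on $D(z_1,2\kappa s)$ with boundary values $U_N$. Then $h-4C_0\kappa^2s^2\le U_N\le h$. By Harnack's inequality, for a small fixed $\kappa$,
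\[
U_N\ge(c_0/3-4C_0\kappa^2)s^2\ge\kappa s^2\qquad\text{on }D(z_1,\kappa s).
\]

Now take a square in $D_{L_N}$ of side $\ell>8\sqrt{R/\kappa}$. Either its central disc of radius $\ell/4$ misses $\mathcal E$, or the preceding argument applies with $s=\ell/8$. In both cases the square contains a disc of radius $\kappa\ell/8$ that misses $\mathcal E$. So there is a fixed integer $d\ge2$ such that, when the square is cut into $d^2$ equal squares, one of them misses $\mathcal E$.

Start from $[-3R,3R]^2$ and repeat this $n$ times, until $6Rd^{-n}$ is comparable to $\sqrt R$. The part of $\mathcal E$ in the initial square is covered by $(d^2-1)^n$ squares of that side. Their $\sqrt R$-neighborhoods have total area at most $CR^2(1-d^{-2})^n$. This proves \eqref{porous}.

\smallskip
\emph{Step 6: the tail estimate.} We first show that, for large $R\le L_N/5$ and some $\epsilon>0$,
\begin{equation}\label{dyadic}
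\int_{R<|\zeta|<2R}|\bR_N-m_N|\,dA\le CR^{2-\epsilon}.
\end{equation}
The integrand is bounded, so the set in \eqref{porous} contributes $O(R^{2-\epsilon})$. Where $U_N>R$, the integrand is at most $Ce^{-R}$ by \eqref{apriori}. At each remaining point $\zeta_0$, continuity of $U_N$ forces $D(\zeta_0,\sqrt R)\subset S_N$. In (b), these points contribute $O(R)$ by (B3).

In (a) and (c), let $\alpha\le1$ be a H\"older exponent of $\Delta Q$. Put $s=\log R$ and $\delta=m_N(\zeta_0)$. Since $R\le C\sqrt N$, the representation \eqref{local} holds on $D(\zeta_0,2s)$ with $\eta s^2=O(R^{-\alpha/2})$. Then \eqref{submean} gives $\bR_N(\zeta_0)\le\delta+O(R^{-\alpha/2})$. For the lower bound, apply Step 2 with radius $s$ to $f=e^H$. We have
\[
\|\chi f\|_N^2\le\delta^{-1}+O(R^{-\alpha/2}),\qquad\|f_N-\chi f\|_N^2\le Cs^4e^{-\delta s^2}=O(R^{-2}).
\]
By \eqref{submean} for $f_N-f$, we get $|f_N(\zeta_0)|^2w_N(\zeta_0)=1+O(R^{-\alpha/2})$. Hence $\bR_N(\zeta_0)\ge\delta-O(R^{-\alpha/2})$, and \eqref{dyadic} follows.

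Summing \eqref{dyadic} over dyadic annuli bounds the integral in \eqref{tail} by
\[
CR^{-\epsilon}+25L_N^{-2}\int_\C|\bR_N-m_N|\,dA .
\]
In (b), the last term is $25N/L_N^2\to0$. In (a) and (c), both $\bR_N$ and $m_N$ have mass $N$. It therefore suffices to show that $(\bR_N-m_N)_+$ tends to zero in $L^1$ as a function of the original variable $\lambda$.

On a small compact neighborhood of $S$, \eqref{submean} and the local boundedness of $K_N$ show that $\bR_N$ is bounded. Letting $N\to\infty$ and then $s\to\infty$ in \eqref{submean} gives $\limsup\bR_N\le\Delta Q(\lambda)/\Delta Q(p)$ for $\lambda\in S\setminus\{p\}$. Off $S$, we have $\bR_N\to0$ by \eqref{apriori}. So dominated convergence applies on this neighborhood. Outside it, $Q-\check Q\ge c\log(2+|\lambda|)$, and by \eqref{apriori} the integral of $\bR_N$ is exponentially small. This proves \eqref{tail}. \qed

\subsection{Reduction to the case $v=u$}
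By Proposition \ref{eig}, Theorem \ref{transfer} applies in each regime. By \eqref{Ydiag} and polarization, $Y_N/M_N$ converges locally uniformly to a function $Y$, entire in $(\bx,\bar\by)$, with
\[
Y(\bz,\bz)=\Psi(\zeta_1)\det_{2\le i,j\le k}\cK(\zeta_i,\zeta_j|\zeta_1).
\]
We show below that $\Psi(u)$ and $\cK(z,z'|u)$ are the functions in (i)--(iv) at $v=u$.

In those formulas, $\Psi$ and $\Psi\cK$ are entire in $(z,\bar z',u,\bar v)$. This is clear in (i) and (iii). In (ii) it holds because $F_\gamma(a-\xi)$ has Gaussian decay and $W_a(\xi,0)$ has polynomial growth as $\xi\to-\infty$, locally uniformly in $a$. For (iv) it is shown in Section \ref{ssing}. For $k\ge2$, the identity
\[
\Psi(x_1,y_1)^{k-2}\,Y(\bx,\by)=\det_{2\le i,j\le k}\bigl(\Psi(x_1,y_1)\,\cK(x_i,y_j|x_1,y_1)\bigr)
\]
then holds on the diagonal, hence everywhere. Theorem \ref{main} follows from \eqref{f11} and \eqref{f12}.

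\subsection{Proof of the bulk case}
The functions $e_n(z)=e^{\bar uz-|u|^2/2}(z-u)^n/\sqrt{n!}$ form an orthonormal basis of the Fock space, and $(z-u)e_n=\sqrt{n+1}\,e_{n+1}$. Therefore
\[
\cK(z,z'|u)=\sum_{n\ge0}\frac{e_n(z)\overline{e_n(z')}}{n+1+\gamma},
\]
which is the integral in (i). The nonzero eigenvalues of $T_u$ are $1/n$ for $n\ge1$. Since $T_u(z,z)=(1-e^{-|z-u|^2})/|z-u|^2$, the number $\vartheta(u)$ is Euler's constant $\gamma_E$. The Weierstrass product gives
\[
\Psi(u)=e^{|u|^2}e^{\gamma\gamma_E}\prod_{n\ge1}\Bigl(1+\frac\gamma n\Bigr)e^{-\gamma/n}=\frac{e^{|u|^2}}{\Gamma(1+\gamma)} .
\]

\subsection{Proof of the edge case and the weakly non-unitary regime}
Let $I$ be a bounded interval or $(-\infty,0)$, and put $a=u+\bar u$.

\emph{The space $\cD_u$.} Multiplication by $z$ corresponds under $\cB$ to the creation operator $\xi/2-\partial_\xi$, whose domain is $\{\psi:\psi',\xi\psi\in L^2(\R)\}$. If $f\in\cD_u$, then $f$ and $zf$ lie in the Fock space. So $f=\cB\psi$ with $\psi$ in this domain, and $(\xi/2-\partial_\xi-u)\psi=0$ off $\bar I$. On each complementary half-line, $\psi$ is thus a multiple of $e^{\xi^2/4-u\xi}$. Since $\psi\in L^2$, it vanishes there. Conversely, every $\psi$ in the domain that vanishes off $I$ gives an element of $\cD_u$.

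Write $\psi=e^{-i\xi\im u}\tilde\psi$. Integration by parts gives
\[
\|f\|_u^2=\int_I\Bigl|\frac{\xi-a}2\tilde\psi-\tilde\psi'\Bigr|^2d\xi=\int_I\Bigl(|\tilde\psi'|^2+\Bigl(\frac{(\xi-a)^2}4+\frac12\Bigr)|\tilde\psi|^2\Bigr)d\xi,
\]
while $\|Jf\|=\|\tilde\psi\|_{L^2(I)}$. Thus $\cD_u$ is the form domain of
\[
\cL=-\frac{d^2}{d\xi^2}+\frac{(\xi-a)^2}4+\frac12\qquad\text{on $I$, with Dirichlet boundary conditions.}
\]
The nonzero eigenvalues of $T_u$ are the reciprocals of the eigenvalues $\mu_n$ of $\cL$. If $G$ is the Green function of $\cL+\gamma$, then
\begin{equation}\label{KG}
\cK(z,z'|u)=\iint_{I^2}\beta_z(\xi)\,e^{-(u-\bar u)(\xi-\xi')/2}\,G(\xi,\xi')\,\beta_{\bar z'}(\xi')\,d\xi\,d\xi'.
\end{equation}

\emph{The Green function.} The function $\sqrt{2\pi}\,e^{s^2/4}F_\gamma(s)$ is the parabolic cylinder function $U(\gamma+\frac12,s)$. It and its reflection solve $y''=(s^2/4+\gamma+\frac12)y$, and their Wronskian is $\sqrt{2\pi}/\Gamma(1+\gamma)$ \cite[\S12.2, \S12.5]{NIST}. Hence
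\begin{equation}\label{ysol}
y_\gamma(\xi,\xi')=\sqrt{2\pi}\,e^{((\xi-a)^2+(\xi'-a)^2)/4}\,W_a(\xi,\xi')
\end{equation}
solves the homogeneous equation in $\xi'$, with value $0$ and derivative $1$ at $\xi'=\xi$. The solution that decays at $-\infty$ is $e^{(\xi'-a)^2/4}W_a(-\infty,\xi')$. For both types of interval, the usual formula for the Green function gives
\[
G(\xi,\xi')=\sqrt{2\pi}\,e^{((\xi-a)^2+(\xi'-a)^2)/4}\,\frac{W_a(\xi_-,\xi\wedge\xi')\,W_a(\xi\vee\xi',\xi_+)}{W_a(\xi_-,\xi_+)} .
\]
Note that $\beta_z(\xi)e^{-(u-\bar u)\xi/2}e^{(\xi-a)^2/4}=(2\pi)^{-1/4}e^{a^2/4-z^2/2}e^{\xi(z-u)}$. Substitution into \eqref{KG} gives \eqref{Kint} at $v=u$.

\emph{The prefactor for bounded $I$.} We use the Gelfand--Yaglom argument \cite{GY}. As the solution of an initial value problem, $y_\gamma(\xi_-,\xi_+)$ is an entire function of $\gamma$ of order at most $1/2$. By Sturm--Liouville theory its zeros are simple, and they are the points $-\mu_n$. Hadamard's theorem gives
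\[
\det(1+\gamma T_u)=\prod_n\Bigl(1+\frac\gamma{\mu_n}\Bigr)=\frac{y_\gamma(\xi_-,\xi_+)}{y_0(\xi_-,\xi_+)} .
\]
At $\gamma=0$, we have $W_a(\xi_-,\xi_+)=F_0(\xi_--a)-F_0(\xi_+-a)=e^{-|u|^2}K(u,u)$. By \eqref{ysol},
\begin{equation}\label{band}
K(u,u)\det(1+\gamma T_u)=e^{|u|^2}W_a(\xi_-,\xi_+).
\end{equation}
In regime (b) we have $m=0$, so $\vartheta(u)=\Tr T_u$ and the left side is $\Psi(u)$. This proves (iii).

\emph{The prefactor at the edge.} We apply Theorem \ref{transfer} a second time, to the spaces $\cB L^2(-\ell,0)$ as $\ell\to\infty$, with $m_\ell=1_{\Sigma_{(-\ell,0)}}$. Their kernels converge to the edge kernel. With $x=\re\zeta$, their one-point functions satisfy
\[
|\bR_\ell-m_\ell|\le F_0(|2x|)+F_0(|2x+\ell|).
\]
The integral of $1_{|\zeta|>R}|\zeta|^{-2}$ over any vertical line is $O(1/R)$, so \eqref{tail} holds. For $\ell\ge2$,
\[
\int_{|\zeta|>1}\frac{m_\ell}{|\zeta|^2}\,dA=\frac1\pi\int_{-\pi/2}^{\pi/2}\log\frac{\ell}{2\cos\phi}\,d\phi=\log\ell .
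\]
By \eqref{band}, the edge prefactor is therefore $\Psi(u)=e^{|u|^2}\lim_{\ell\to\infty}\ell^{-\gamma}W_a(-\ell,0)$. Since $\Gamma(1+\gamma)F_\gamma(-s)\sim s^\gamma$ and $F_\gamma(s)\to0$ as $s\to\infty$, this equals $e^{|u|^2}F_\gamma(a)$. This proves (ii).

\subsection{Proof of the point charge case}\label{ssing}
By Theorem \ref{transfer}, the limits depend only on $b$ and $\gamma$. We may therefore take $Q=|\lambda|^2$, $p=0$ and $t=\gamma$. Then $w_N=w$ and $M_N=N^\gamma$.

Put $x=|u|^2$ and $h_j=\Gamma(j+b+1)$. The moment matrix $\mathsf G_{ij}=\int\bar z^iz^j\omega(z|u,u)\,dA$, $i,j\ge0$, is tridiagonal:
\[
\mathsf G_{jj}=h_j(j+b+1+\gamma+x),\qquad\mathsf G_{j,j+1}=-uh_{j+1},\qquad\mathsf G_{j+1,j}=-\bar uh_{j+1}.
\]
The three-term recurrence for its minors and \eqref{crec} show that the leading $n\times n$ minor of $(\mathsf G_{ij}/h_i)$ is $h_nc_n^{(b)}(x)$. Since $Z_N=N!\prod_{j<N}h_j$, we get $\Psi_N(u)=c^{(b)}_{N-1}(x)$. In particular, $\lim_n n^{-\gamma}c_n^{(b)}(x)$ exists for every $b>0$, by Theorem \ref{transfer}.

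To identify this limit, let $\mathcal C(s)=\sum_nc_ns^n$. By \eqref{crec},
\[
s(1-s)\,\mathcal C'+\bigl[b(1-s)-(1+\gamma)s-xs(1-s)\bigr]\mathcal C=\frac1{\Gamma(b)} .
\]
The solution that is regular at $0$ is
\[
\mathcal C(s)=\frac{s^{-b}(1-s)^{-1-\gamma}}{\Gamma(b)}\int_0^sr^{b-1}(1-r)^\gamma e^{x(s-r)}dr .
\]
The Abelian theorem for power series and the Beta integral give
\begin{equation}\label{clim}
\lim_{n\to\infty}\frac{c_n^{(b)}(x)}{n^\gamma}=\frac1{\Gamma(1+\gamma)\Gamma(b)}\int_0^1r^{b-1}(1-r)^\gamma e^{x(1-r)}dr=P_b(x).
\end{equation}

Let $n=N-1$. The coefficient of $z^i\bar z'^j$ in $\cK_N(z,z'|u)$ is the $(i,j)$ entry of the inverse of the leading $n\times n$ block of $\mathsf G$. Deleting the rows and columns $0,\dots,j$ of $(\mathsf G_{il}/h_i)$ gives the same matrix with $b+j+1$ in place of $b$. For $i\le j$, Cramer's rule therefore shows that this coefficient equals
\[
u^{j-i}\,c_i^{(b)}(x)\,\frac{c_{n-j-1}^{(b+j+1)}(x)}{c_n^{(b)}(x)}\longrightarrow u^{j-i}\,c_i^{(b)}(x)\,\frac{P_{b+j+1}(x)}{P_b(x)},
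\]
where we used \eqref{clim}. The case $i>j$ follows by Hermitian symmetry. Since $\cK_N$ converges locally uniformly, these limits are the Taylor coefficients of $\cK(z,z'|u)$.

Finally, consider the entire function $Y((u,z),(v,z'))$ for $k=2$. Its Taylor coefficients in $(z,\bar z')$ are entire in $(u,\bar v)$. They agree with those of $\Psi\cK$ in (iv) at $v=u$, hence for all $v$. So the series for $\Psi\cK$ converges and is entire. This completes the proof of Theorem \ref{main}. \qed

\section{Joint law: Proof of Theorem \ref{joint}}\label{s6}
Given $\zeta_1,\dots,\zeta_k$, the other eigenvalues form a determinantal process. Its kernel is the reproducing kernel of the subspace of $\cH_N$ that vanishes at these points. The matrix $(K(\zeta_i,\zeta_j))$ is invertible, because point evaluations on $\cH$ are linearly independent. So these kernels converge locally uniformly to a limit that depends only on $K$ and $\bz$. The one-point function $\bR'_N$ of the conditioned process satisfies
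\begin{equation}\label{palm}
\bR_N'\le\bR_N,\qquad\int(\bR_N-\bR_N')\,dA=k,\qquad\bR_N'(z)\le C|z-\zeta_i|^2\ \text{ near }\zeta_i .
\end{equation}
In the Schur form we place $\zeta_1,\dots,\zeta_k$ first, and the other eigenvalues in order of increasing modulus. For large $R$, let $n_R$ be the number of eigenvalues in $D_R$. Let $M_{N,R}$ be given by \eqref{MN} with the integral restricted to $D_R$.

\smallskip
\emph{Step 1: moment bounds.} Let $s_i\in[0,2)$ with $s=\sum_{i\le k}s_i\ge1$. By \eqref{rec1} and H\"older's inequality, a column with eigenvalue $z$ multiplies the conditional mean of $\prod_i\cO_{i,i}^{s_i}$ by at most
\[
1+g(z):=\prod_i\Bigl(\E\bigl(1+g_{ii}(z)|X|^2\bigr)^s\Bigr)^{s_i/s},
\]
where $X$ is a standard complex Gaussian. We have $g=O(|z-\zeta_i|^{-2s_i})$ near $\zeta_i$, and $g=s\gamma|z|^{-2}+O(|z|^{-3})$ at infinity. The overlaps of the initial $k\times k$ block have moments of all orders, independent of $N$. By Hadamard's inequality for the correlation functions, $\E\prod_{n>k}(1+g(\zeta_n))\le\exp\int g\,\bR_N'\,dA$. Now \eqref{palm}, \eqref{tail} and \eqref{tail3} give, for large $N$,
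\begin{equation}\label{mom}
\E\prod_i\cO_{i,i}^{s_i}\le CM_N^s,\qquad\E\,\cO_{i,i}^{[n_R]}\le CM_{N,R}.
\end{equation}
The second bound is the same argument with $g=g_{ii}1_{D_R}$, and its constant does not depend on $R$.

\smallskip
\emph{Step 2: the far eigenvalues.} We write $o(1)$ for quantities that tend to zero in probability when $N\to\infty$ and then $R\to\infty$. Put
\[
\Theta=\sum_{n>n_R}|\zeta_n|^{-3},\qquad\Xi=\gamma\sum_{n>n_R}|\zeta_n|^{-2}-\log\frac{M_N}{M_{N,R}} .
\]
By \eqref{tail3}, $\Theta=o(1)$. The mean of $\Xi$ tends to zero by \eqref{tail} and \eqref{palm}. Since the process is determinantal with a Hermitian kernel, the variance of $\Xi$ is at most $\gamma^2\int_{|z|>R}|z|^{-4}\,\bR_N\,dA$. So $\Xi=o(1)$.

Condition on all eigenvalues and on the first $n_R$ columns. For large $R$,
\[
\Pi_{ij}^{[n]}:=\prod_{n_R<l\le n}(1+g_{ij}(\zeta_l))=\exp\Bigl(\gamma\sum_{n_R<l\le n}|\zeta_l|^{-2}+O(\Theta)\Bigr).
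\]
By \eqref{rec2}, $\cO_{i,j}^{[n]}/\Pi_{ij}^{[n]}$ is a martingale for $n\ge n_R$. By \eqref{rec1}, each column multiplies the second moment of $\cO_{i,i}^{[n]}$ by $1+2g_{ii}+2g_{ii}^2\le e^{2g_{ii}}$. On the event $\Theta\le1$, the Cauchy--Schwarz inequality therefore gives
\[
\E\,\cO_{i,i}^{[n]}\cO_{j,j}^{[n]}\le C\,|\Pi_{ij}^{[n+1]}|^2\,\cO_{i,i}^{[n_R]}\cO_{j,j}^{[n_R]} .
\]
Summing the variances of the martingale increments, with $|g_{ij}(z)|^2\le C|z|^{-3}$, we obtain
\[
\E\,\Bigl|\frac{\cO_{i,j}}{\Pi_{ij}^{[N]}}-\cO_{i,j}^{[n_R]}\Bigr|^2\le C\,\Theta\,\cO_{i,i}^{[n_R]}\cO_{j,j}^{[n_R]} .
\]
Since $\Pi_{ij}^{[N]}=e^{\Xi+O(\Theta)}M_N/M_{N,R}$, it follows that
\begin{equation}\label{split}
\frac{\cO_{i,j}}{M_N}=\frac{\cO_{i,j}^{[n_R]}}{M_{N,R}}+o(1)\,\frac{\bigl(\cO_{i,i}^{[n_R]}\cO_{j,j}^{[n_R]}\bigr)^{1/2}}{M_{N,R}} .
\end{equation}
By the second bound in \eqref{mom}, the last term is $o(1)$.

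\smallskip
\emph{Step 3: conclusion.} Fix $R$. The configuration of the other eigenvalues in $D_R$ converges in law, because the kernels converge locally uniformly. Almost surely, the limit process has no point on $\partial D_R$ or at $\zeta_1,\dots,\zeta_k$. Away from these cases, the conditional law of $(\cO_{i,j}^{[n_R]})_{i,j\le k}$ depends continuously on the configuration and does not depend on its ordering. Also, $M_{N,R}$ converges to a number determined by $\gamma$, $m$ and $R$. So $M_{N,R}^{-1}(\cO_{i,j}^{[n_R]})$ converges in law to a distribution $\pi_R$ that depends only on $R,\bz,\gamma,I,b$.

By \eqref{split}, the family $\pi_R$ is Cauchy in the L\'evy--Prokhorov metric as $R\to\infty$, and the law of $M_N^{-1}(\cO_{i,j})$ converges to its limit.

Since $\cO_{i,i}^{[n_R]}\ge1$, \eqref{split} also shows that $\cO_{i,i}/M_N\ge1/(2M_{N,R})$ with probability close to $1$, for a large fixed $R$ and all large $N$. Hence the limit has positive diagonal.

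Finally, $|\cO_{i,j}|^2\le\cO_{i,i}\cO_{j,j}$. If no index occurs more than three times in a product of overlaps, the $5/4$-th power of its modulus is at most $\prod_i\cO_{i,i}^{s_i}$ with all $s_i\le15/8$. By \eqref{mom}, the normalized product is uniformly integrable, so its expectation converges. \qed

\section{Concluding remarks}
For the ensembles \eqref{model}, the local overlap statistics are determined by the local eigenvalue kernel and the number $\gamma$. The rest of the droplet enters only through $M_N$. The Gaussian law of the triangular part is essential to our argument, so matrices with general independent entries or general bi-unitarily invariant laws are not covered.

Several questions remain. We have not found a closed form for the law in Theorem \ref{joint}, nor rates of convergence. It would also be interesting to treat cusps of the droplet and the weakly non-Hermitian edge. Theorem \ref{transfer} does not use the particular form of $K$, so the task there is to verify its hypotheses and to analyze the operator $T_u$.

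\end{document}
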